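# ON APPROXIMATING STRONG SECOND-ORDER CONDITIONS IN EXPECTED POLYNOMIAL TIME FOR NONLINEAR PROGRAMS OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fischer, Haeser and Silveira showed that a conceptual penalty method attains positive semidefiniteness of the Lagrangian Hessian on the whole critical cone, assuming the extended Mangasarian-Fromovitz condition and a constant rank condition that involves the objective. They left open how to solve its subproblems. We give an explicit randomized penalty method and bound its cost through a number that we call the *width* of a point. The width can be small even if many constraints are weakly active or redundant, and the earlier assumptions force it to be zero. Run with a parameter $r$, the method attains the no-gap second-order necessary condition at every feasible accumulation point of width at most $r$. The condition holds with Fritz John multipliers in general, with Lagrange multipliers under a local error bound, and with every Lagrange multiplier under relaxed constant rank. For a feasible starting point and bounded data with Lipschitz Hessians, accuracy $\varepsilon$ costs $(K/\varepsilon)^{O(r+1)}$ expected arithmetic operations, where $K$ bounds the data and the dimensions. The output satisfies an approximate form of the condition if its numerical width is at most $r$. Under the exponential time hypothesis, no deterministic algorithm in the bit model achieves an exponent $o(r)$.

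**Keywords:** nonlinear optimization, second-order optimality conditions, critical cone, global convergence, complexity

**Mathematics Subject Classification:** 90C30, 90C26, 90C46, 90C60

## 1 Introduction

Second-order methods for constrained optimization usually control curvature only on the lineality space of the critical cone. This includes the recent augmented Lagrangian results in [3, 4]. Passing to the whole cone raises two difficulties. Solutions of subproblems may converge to a point with a critical direction of negative curvature [15], and detecting such a direction is NP-hard [22].

Fischer, Haeser and Silveira [13, Theorem 4.2] address the first difficulty with a method that penalizes only the equality constraints. Its feasible accumulation points satisfy a strong sequential optimality condition. They satisfy the strong second-order necessary condition under the extended Mangasarian-Fromovitz constraint qualification (MFCQ) and a constant rank assumption on the constraints together with the objective. No solver for the subproblems is given. Li, Yamakawa, Fukuda and Yamashita [19] later obtained a strong sequential condition from unconstrained subproblems. Their convergence theorems concern that sequential condition, and not curvature on the critical cone of the limit.

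The second difficulty has been studied mainly for linear constraints [23]. Polynomial-time methods are known for logarithmically many inequalities [6], and for local minimizers of quadratic programs with one negative eigenvalue [18]. For nonlinear constraints, [10, 26] bound the number of evaluations or subproblems needed for other notions of approximate second-order stationarity.

We treat both difficulties for nonlinear constraints whose gradients may be linearly dependent. Our method has an integer parameter $r$ and avoids the subproblems of [13]. It uses only spectral decompositions, convex quadratic minimization and line searches. It guarantees second-order conditions on the whole critical cone at feasible accumulation points of width at most $r$. If $r$ exceeds the number of constraints, this covers all feasible accumulation points. For fixed $r$, a feasible start and bounded data with Lipschitz Hessians, the expected cost is polynomial in the dimensions, the data bounds and the inverse accuracy. The degree of the polynomial is large, and we make no claim of practical efficiency.

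Section 2 recalls the second-order conditions and defines the width. Section 3 introduces an approximate condition and constructs a short list of directions that suffices for testing it. Section 4 contains the algorithm and the main results, Theorems 4.4 and 4.5. Section 5 gives a conditional lower bound on the exponent.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the closed unit ball, $P_T$ for the orthogonal projector onto $T$, and $t_+:=\max\{t,0\}$. An *operation* is a real arithmetic operation, a uniform random draw, a spectral decomposition, or an evaluation of a problem function and its first two derivatives.

## 2 On Second-Order Conditions and Their Width

We study
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\tag{NLP}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Let $\Omega$ be the feasible set and $A(x):=\{j\mid g_j(x)=0\}$. Put $L_0(x,\pi_0,\lambda,\mu):=\pi_0f(x)+\lambda^\top h(x)+\mu^\top g(x)$, and write $L$ when $\pi_0=1$.

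For $\bar x\in\Omega$, the set $\Lambda_0(\bar x)$ of Fritz John multipliers consists of all $(\pi_0,\lambda,\mu)\ne0$ with $\pi_0\ge0$, $\mu\ge0$, $\mu^\top g(\bar x)=0$ and $\nabla_xL_0=0$ at $\bar x$. The choice $\pi_0=1$ gives the set $\Lambda(\bar x)$ of Lagrange multipliers. The critical cone is
$$C(\bar x):=\{d\mid \nabla f(\bar x)^\top d\le0,\ \nabla h(\bar x)^\top d=0,\ \nabla g_j(\bar x)^\top d\le0\text{ for }j\in A(\bar x)\},$$
and $S(\bar x)$ is its lineality space. We consider three conditions of increasing strength:
$$\text{for each }d\in C(\bar x)\text{, some }(\pi_0,\lambda,\mu)\in\Lambda_0(\bar x)\text{ satisfies }d^\top\nabla^2_{xx}L_0(\bar x,\pi_0,\lambda,\mu)d\ge0;\tag{2.1}$$
$$\text{for each }d\in C(\bar x)\text{, some }(\lambda,\mu)\in\Lambda(\bar x)\text{ satisfies }d^\top\nabla^2_{xx}L(\bar x,\lambda,\mu)d\ge0;\tag{2.2}$$
$$\Lambda(\bar x)\neq\emptyset\text{ and }d^\top\nabla^2_{xx}L(\bar x,\lambda,\mu)d\ge0\text{ for all }d\in C(\bar x),\ (\lambda,\mu)\in\Lambda(\bar x).\tag{2.3}$$

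Every local minimizer satisfies the no-gap condition (2.1), see [8]. It satisfies (2.2) under a *local error bound* [17]. This means that $\operatorname{dist}(y,\Omega)\le K\sigma(y)$ for some $K$ and all $y$ near $\bar x$, where $\sigma(y)$ is the largest constraint violation at $y$. It satisfies (2.3) under constant rank assumptions [2, 3].

The *relaxed constant rank constraint qualification* (RCRCQ) requires that $(\nabla h,\nabla g_I)$ has constant rank near $\bar x$ for every $I\subseteq A(\bar x)$. Each of RCRCQ and MFCQ implies a local error bound [20, 24]. The rank assumption of [13, Assumption 4.1] is
$$(\nabla f,\nabla h,\nabla g_I)\text{ has constant rank near }\bar x\text{ for every }I\subseteq A(\bar x).\tag{2.4}$$

**Definition 2.1.** For $\bar x\in\Omega$, restrict the quadratic forms $\nabla^2_{xx}L_0(\bar x,\pi_0,\lambda,\mu)$, with multipliers in $\Lambda_0(\bar x)$, to $\operatorname{span}C(\bar x)$. Let $\kappa$ be the dimension of the space spanned by these forms. Let $\nu$ be the largest number of negative eigenvalues of one of them, with $\nu:=0$ if $\Lambda_0(\bar x)=\emptyset$. Let $q:=\dim C(\bar x)-\dim S(\bar x)$. The *width* of $\bar x$ is
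$$w(\bar x):=\kappa+\min\{\nu,q\}.$$

It is convenient to write all constraints as inequalities. Set $c_0:=f$ and $(c_1,\dots,c_\ell):=(h,-h,g)$, so that $\ell=2m+p$, and let $c_\pi:=\sum_{i=0}^\ell\pi_ic_i$. For $\varepsilon\ge0$ define
$$\mathcal A_\varepsilon(x):=\{0\}\cup\{i\ge1\mid c_i(x)\ge-\varepsilon\},\qquad \Pi_\varepsilon(x):=\{\pi\in\Delta\mid\|\nabla c_\pi(x)\|\le\varepsilon^6\},$$
where $\Delta$ is the set of probability vectors supported on $\mathcal A_\varepsilon(x)$. We call $\pi$ *reduced* if it never gives positive weight to both $h_i$ and $-h_i$. For $\bar x\in\Omega$, a reduced element of $\Pi_0(\bar x)$ is a Fritz John multiplier of $\ell_1$-norm one. For any $\pi\in\Pi_0(\bar x)$, the function $c_\pi$ is either zero or $L_0$ at a Fritz John multiplier. Hence $\kappa$ and $\nu$ can be computed from $\Pi_0(\bar x)$.

Let $\bar J$ have the columns $\nabla c_i(\bar x)$, $i\in\mathcal A_0(\bar x)$. Tucker's theorem of the alternative gives $\pi^*\ge0$ and $d^*$ with
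$$\bar J\pi^*=0,\qquad \bar J^\top d^*\le0,\qquad \pi^*-\bar J^\top d^*>0.$$
Let $\bar E$ be the support of $\pi^*$. Then $\nabla c_i(\bar x)^\top d^*$ is zero for $i\in\bar E$ and negative for the other $i\in\mathcal A_0(\bar x)$. Pairing with $\pi^*$ and $d^*$, and perturbing these two vectors, shows that
$$\operatorname{span}C(\bar x)=\ker\bar J_{\bar E}^\top,\qquad\operatorname{span}\Pi_0(\bar x)=\ker\bar J_{\bar E}.\tag{2.5}$$
Here and below, vectors indexed by a subset are extended by zeros.

**Proposition 2.2.** *Let $\bar x\in\Omega$.*

*a) We have $w(\bar x)\le1+m+|A(\bar x)|+\dim C(\bar x)-n\le m+p+1$.*

*b) If $\Lambda(\bar x)\ne\emptyset$ and RCRCQ holds, all Lagrange multipliers give the same form on $\operatorname{span}C(\bar x)$, and $w(\bar x)\le1+\min\{\nu,q\}$.*

*c) If $\Lambda(\bar x)\ne\emptyset$ and (2.4) holds, all these forms vanish, and $w(\bar x)=0$.*

*Proof.* a) The $m$ vectors that give equal weight to $h_i$ and $-h_i$, and no other weight, lie in $\ker\bar J_{\bar E}$ and have $c_\pi=0$. By (2.5), $\kappa\le|\bar E|-(n-\dim C(\bar x))-m$. Moreover,
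$$q=\operatorname{rank}\bar J-\operatorname{rank}\bar J_{\bar E}\le1+2m+|A(\bar x)|-|\bar E|.$$
Adding the two bounds proves a).

b), c) Let $d\in C(\bar x)$ and $I:=\{j\in A(\bar x)\mid\nabla g_j(\bar x)^\top d=0\}$. Then $\nabla f(\bar x)^\top d=0$, and $\mu$ is supported on $I$ for every $(\lambda,\mu)\in\Lambda(\bar x)$. The constant rank theorem gives a $C^2$ curve $\xi$ with $\xi(0)=\bar x$ and $\xi'(0)=d$ on which $h$ and $g_I$ vanish. In case c), it can be chosen so that $f$ is constant on it. Differentiating $L(\xi(t),\lambda,\mu)=f(\xi(t))$ twice yields
$$d^\top\nabla^2_{xx}L(\bar x,\lambda,\mu)d=(f\circ\xi)''(0).$$
This value does not depend on the multiplier, and it is zero in case c). Quadratic forms that agree on a convex cone agree on its span. Finally, a Fritz John multiplier with $\pi_0=0$ is a difference of two Lagrange multipliers, so its form is zero. □

The invariance in b) is known, see [14] and, under weaker assumptions, [3]. Part c) shows that [13, Theorem 4.2 b)] concerns points of width zero. Under linear independence of the active gradients, the first bound in a) at a KKT point is one plus the number of weakly active constraints. The width can be much smaller. In the example of Gould and Toint [15], all $n$ constraints are weakly active at the origin, but the Hessian has one negative eigenvalue and the width is two.

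## 3 An Approximate Second-Order Condition

Throughout, $0<\varepsilon\le1/2$. We enlarge the unit ball of the critical cone to
$$C_\varepsilon(x):=\{d\in\mathbb B\mid\nabla c_i(x)^\top d\le\varepsilon^{10}\text{ for all }i\in\mathcal A_\varepsilon(x)\}.$$
The powers of $\varepsilon$ only separate scales and have not been optimized.

**Definition 3.1.** We call $x$ an *$\varepsilon$-point* if

(i) $\sigma(x)\le\varepsilon^{22}$, and $\|\nabla_xL(x,\lambda,\mu)\|\le\varepsilon^{22}$ for some $\lambda$ and $\mu\ge0$ with $\mu_j=0$ whenever $g_j(x)<-\varepsilon^{22}$;

(ii) for each $d\in C_\varepsilon(x)$, some reduced $\pi\in\Pi_\varepsilon(x)$ satisfies $d^\top\nabla^2c_\pi(x)d\ge-\varepsilon$.

We also need a numerical version of the width. For a matrix $F$, let $\ker_\tau F$ be spanned by the eigenvectors of $F^\top F$ with eigenvalues at most $\tau^2$. Then $\|Fz\|\le\tau\|z\|$ on this subspace, and
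$$\operatorname{dist}(z,\ker_\tau F)\le\|Fz\|/\tau\quad\text{for all }z.\tag{3.1}$$

Fix $x$, and let $J$ have the columns $\nabla c_i(x)$, $i\in\mathcal A_\varepsilon(x)$. A set $E\subseteq\mathcal A_\varepsilon(x)$ is *valid* if

- it contains every $i$ such that $\pi_i\ge\varepsilon^3$ for some $\pi\in\Pi_\varepsilon(x)$, and
- for each $i\in E$, some $\pi\in\Delta$ satisfies $\pi_i\ge\varepsilon^3$ and $\|J\pi\|\le2\varepsilon^6$.

To find a valid set, minimize $\|J\pi\|^2$ over $\{\pi\in\Delta\mid\pi_i\ge\varepsilon^3\}$ to accuracy $\varepsilon^{12}$, and accept $i$ if the computed $\pi$ has $\|J\pi\|\le2\varepsilon^6$. This resembles Wright's identification of strongly active constraints [27]. Given a valid $E$, put
$$W:=\ker_{\varepsilon^{10}}J^\top,\quad\tilde J:=J-P_WJ,\quad T:=\ker_\varepsilon\tilde J_E^\top,\quad Z:=\ker_\varepsilon J_E,\quad H(\pi):=P_T\nabla^2c_\pi(x)P_T.$$
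Note that $\|J-\tilde J\|\le\varepsilon^{10}$ and $W\subseteq T$.

Regard $H|_Z$ as a linear map into the symmetric matrices with the Frobenius norm. Let $\mathcal L$ be spanned by its left singular vectors with singular values above $\varepsilon^2$. Set $\kappa_\varepsilon:=\dim\mathcal L$ and $q_\varepsilon:=\dim T-\dim W$. Let $\nu_\varepsilon$ be the largest number of eigenvalues below $-\varepsilon^2$ of a matrix $H(\pi)$ with $\pi\in\Pi_\varepsilon(x)$, or zero if $\Pi_\varepsilon(x)=\emptyset$. The *numerical width* $w_\varepsilon(x)$ is the maximum of $\kappa_\varepsilon+\min\{\nu_\varepsilon,q_\varepsilon\}$ over all valid $E$.

**Lemma 3.2.** *a) Let $\bar x\in\Omega$. For every sufficiently small $\varepsilon$, there is a neighborhood of $\bar x$ on which $w_\varepsilon(x)\le w(\bar x)$.*

*b) Let $\sigma(x)\le\varepsilon$. Among the $h_i$ and the $g_j$ with $g_j(x)\ge-\varepsilon$, let $I$ contain all but $s$ constraints. Suppose that the matrix of the gradients in $I$ has $|I|$ singular values above $2\varepsilon$, and that each inequality in $I$ has weight at least $\varepsilon^3$ in some element of $\Pi_\varepsilon(x)$. Then $w_\varepsilon(x)\le2s+2$. In particular, $I=\emptyset$ gives $w_\varepsilon(x)\le2(m+p+1)$.*

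*c) If at most $s$ constraints of (NLP) are nonlinear, and all $\nabla^2c_i(x)$ are positive semidefinite on a common subspace of codimension $s'$, then $w_\varepsilon(x)\le s+s'+1$.*

*Proof.* a) If $\pi^*\neq0$, normalize it to a probability vector. Take $\varepsilon$ so small that the following hold.

- The slacks of the inactive constraints and the nonzero singular values of $\bar J$ and $\bar J_{\bar E}$ exceed $\varepsilon$.
- We have $\pi^*_i\ge\varepsilon^3$ for $i\in\bar E$, and $|\nabla c_i(\bar x)^\top d^*|>3\varepsilon^3\|d^*\|$ for $i\in\mathcal A_0(\bar x)\setminus\bar E$.
- For every $\pi\in\Delta$ with $\|\bar J\pi\|\le2\varepsilon^6$, some $\bar\pi\in\Pi_0(\bar x)$ satisfies $\|\nabla^2c_{\pi-\bar\pi}(\bar x)\|\le\varepsilon^2/2$.

The last property follows from Hoffman's error bound. If $\Pi_0(\bar x)=\emptyset$, no such $\pi$ exists for small $\varepsilon$.

Now let $x\to\bar x$. Eventually $\mathcal A_\varepsilon(x)=\mathcal A_0(\bar x)$ and $\|J-\bar J\|\le\varepsilon^6$. The vector $\pi^*$ shows that $\bar E\subseteq E$. If $i\notin\bar E$ and $\pi\in\Delta$ has $\pi_i\ge\varepsilon^3$, pairing with $d^*$ gives $\|\bar J\pi\|>3\varepsilon^6$. Hence $E=\bar E$.

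By continuity of spectral projectors, $P_W\to P_{S(\bar x)}$ and $\tilde J\to\bar J$. Likewise, $P_T$ and $P_Z$ tend to the projectors onto the two spaces in (2.5). So $q_\varepsilon=q$ eventually. The map $H\circ P_Z$ tends to a map of rank $\kappa$, so $\kappa_\varepsilon\le\kappa$ eventually. The third property and Weyl's inequality give $\nu_\varepsilon\le\nu$ eventually.

b) The set $E$ contains $I$ and both copies of every equality. Thus $\dim T\le n-|I|$ and $\dim Z\le|E|-|I|\le1+m+s$. As in Proposition 2.2 a), $H$ vanishes on an $m$-dimensional subspace of $Z$, so $\kappa_\varepsilon\le s+1$. Since $\dim W\ge n-\operatorname{rank}J\ge n-|I|-s-1$, also $q_\varepsilon\le s+1$.

c) Here $H$ has rank at most $s+1$, and $H(\pi)$ has at most $s'$ negative eigenvalues for $\pi\ge0$. □

The next lemma replaces all directions in a polyhedron by a finite list. It combines two known ideas. One is to perturb a small family of quadratic forms and parametrize critical points by multipliers, following Barvinok [7] and Grigoriev and Pasechnik [16]. The other is to enumerate only a negative eigenspace, following Vavasis [25]. The probability estimate in the proof is an elementary form of Minami's estimate [21, 12].

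**Lemma 3.3.** *Let $\mathcal P\subseteq\mathbb R^n$ be a polyhedron containing $0$, and let $W\subseteq T$ be subspaces with $\mathcal P+W=\mathcal P$. Let $\mathcal L$ be a space of symmetric matrices $Q=P_TQP_T$ with $\dim\mathcal L\le r$. Let $b\ge1$ and $0<\eta\le1/3$. A randomized procedure returns a finite set $V\subseteq\mathcal P\cap2\mathbb B$ that always has the following property.*

*Let $\mathcal Q\subseteq\{Q\in\mathcal L\mid\|Q\|_F\le b\}$ be nonempty, compact and convex. Suppose that every $Q\in\mathcal Q$ has at most $r$ eigenvalues below $-\eta$, or that $\dim T-\dim W\le r$. Then for every $d\in\mathcal P\cap\mathbb B$ there is $v\in V$ with*
$$v^\top Qv\le d^\top Qd+4\eta\quad\text{for all }Q\in\mathcal Q.$$

*The procedure solves at most $(nb/\eta)^{O(r+1)}$ convex quadratic problems over $\mathcal P\cap2\mathbb B$, one for each element of $V$. The expected number of other operations obeys a bound of the same form.*

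*Proof.* Put
$$s:=\dim\mathcal L+1,\qquad\zeta:=\frac{\eta}{44b^2},\qquad\gamma:=\frac{\zeta\eta^2}{16bsn^4},\qquad\xi:=\gamma\zeta.$$
A coordinate grid gives a set $\Gamma$ of at most $(2bs/\xi)^s$ symmetric matrices that approximates, within spectral distance $\xi$, every $Q+\theta I$ with $Q\in\mathcal L$, $\|Q\|_F\le b$ and $\theta\in[0,2b]$.

*The perturbation.* Work in an orthonormal basis adapted to $T\oplus T^\perp$. Draw a diagonal matrix $D$ with independent entries uniform in $[\eta,2\eta]$. Redraw until every $M\in\Gamma+D$ has fewer than $2s$ eigenvalues in $[-\gamma,\gamma]$. We show that a draw fails with probability at most $1/2$.

Fix $G\in\Gamma$, and suppose that $M=G+D$ has at least $2s$ such eigenvalues. Form an $n\times2s$ matrix of corresponding orthonormal eigenvectors. Choose a set $R$ of $2s$ rows with largest absolute determinant, and multiply on the right by the inverse of that submatrix. By Cramer's rule, the resulting columns $u^j$, $j\in R$, have entries in $[-1,1]$. Thus
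$$u^j_j=1,\qquad u^j_i=0\ \ (i\in R\setminus\{j\}),\qquad\|u^j\|\le\sqrt n,\qquad\|Mu^j\|\le\gamma\sqrt n.\tag{3.2}$$
Suppose that $D'$ agrees with $D$ outside $R$, and that $M'=G+D'$ admits vectors $\tilde u^j$ as in (3.2). Then
$$|D_{jj}-D'_{jj}|=|(\tilde u^j)^\top(M-M')u^j|\le2n\gamma\quad\text{for }j\in R.$$
So, given the entries outside $R$, vectors as in (3.2) exist with probability at most $(2n\gamma/\eta)^{2s}$. A union bound over $R$ and $G$ bounds the failure probability by
$$(2bs/\xi)^s(2n^2\gamma/\eta)^{2s}=2^{-s}.$$

*The list.* Consider each $M\in\Gamma+D$ with at most $4r+2$ eigenvalues not exceeding $\gamma$. Let $N$ be the positive semidefinite part of $\gamma I-M$. Then $\operatorname{rank}N\le4r+2$ and $M+N\succeq\gamma I$. For each $u$ in a grid that approximates $2\mathbb B\cap\operatorname{range}N$ within distance $\xi$, minimize
$$\chi(v):=\tfrac12v^\top(M+N)v-u^\top Nv$$
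over $\mathcal P\cap2\mathbb B$ to accuracy $\gamma\zeta^2$. Put the resulting point into $V$. The stated counts follow.

*A comparison point.* Fix $\mathcal Q$ and $d$, and define
$$\varphi(v):=v^\top Dv+\max_{Q\in\mathcal Q,\ \theta\in[0,2b]}\Big\{v^\top Qv-d^\top Qd+\theta(\|v\|^2-1)-\frac{\eta}{5b^2}\big(\|Q\|_F^2+\theta^2\big)\Big\}.$$
The subtracted regularization lies in $[0,\eta]$. Hence $\varphi(d)\le2\eta$, and the choice $\theta=2b$ gives $\varphi(v)\ge b\|v\|^2-3b-\eta$. Therefore $\varphi$ has a minimizer $\hat v$ on $\mathcal P$, and $\|\hat v\|\le2$. The choice $\theta=0$ gives
$$\hat v^\top Q\hat v\le d^\top Qd+3\eta\quad\text{for all }Q\in\mathcal Q.\tag{3.3}$$

The maximum is the conjugate of a strongly convex function, evaluated at $(P_{\mathcal L}(vv^\top-dd^\top),\|v\|^2-1)$. This conjugate has a Lipschitz gradient, equal to the maximizer. Let $(\hat Q,\hat\theta)$ be the maximizer at $\hat v$, and put $\hat M:=\hat Q+\hat\theta I+D$. Then $\nabla\varphi(\hat v)=2\hat M\hat v$, so
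$$(\hat M\hat v)^\top(v-\hat v)\ge0\quad\text{for all }v\in\mathcal P.\tag{3.4}$$

We claim that $\hat M$ has at most $2r+1$ negative eigenvalues. Under the first alternative, this follows from $D\succeq\eta I$. Under the second, take $e\in W$ orthogonal to $\hat v$ and to all $Q\hat v$, $Q\in\mathcal L$. The line $\hat v+te$ lies in $\mathcal P$, and
$$\varphi(\hat v+te)=\varphi(\hat v)+2t\,e^\top D\hat v+t^2e^\top\hat Me+O(t^4).$$
Minimality at $t=0$ gives $e^\top\hat Me\ge0$. These $e$ form a subspace of codimension at most $r+s\le2r+1$ in $T$. The matrix $\hat M$ leaves $T$ invariant and is positive definite on $T^\perp$. This proves the claim.

*Approximation of the comparison point.* Choose $M\in\Gamma+D$ with $\|M-\hat M\|\le\xi\le\gamma$. It has at most $2r+1$ eigenvalues below $-\gamma$ and at most $2r+1$ in $[-\gamma,\gamma]$. So it is among the matrices considered, and $\|N\|\le b+2\gamma\le3b$.

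Choose $u$ within distance $\xi$ of the projection of $\hat v$ onto $\operatorname{range}N$. Then
$$\|\nabla\chi(\hat v)-\hat M\hat v\|\le2\xi+3b\xi\le5b\gamma\zeta.$$
For the corresponding $v\in V$, strong convexity and (3.4) give
$$\gamma\zeta^2\ge\chi(v)-\chi(\hat v)\ge-5b\gamma\zeta\|v-\hat v\|+\tfrac\gamma2\|v-\hat v\|^2.$$
Hence $\|v-\hat v\|\le11b\zeta$, and $|v^\top Qv-\hat v^\top Q\hat v|\le44b^2\zeta=\eta$ for all $Q\in\mathcal Q$. Together with (3.3), this completes the proof. □

We apply the lemma to the spaces $W$, $T$, $\mathcal L$ obtained from a valid $E$. We take $b:=1/\varepsilon$, $\eta:=\varepsilon/10$ and
$$\mathcal P:=\{v\mid\tilde a_i^\top v\le2\varepsilon^{10}\text{ for all columns }\tilde a_i\text{ of }\tilde J\}.$$
Let $V_\varepsilon(x):=V\cup\{0\}$. If $\dim\mathcal L>r$, let $V_\varepsilon(x):=\{0\}$ instead. We call $K$ a *bound on a set $X$* if $K\ge n+\ell+1$ and $\|\nabla c_i\|,\|\nabla^2c_i\|\le K$ on $X$ for $i=0,\dots,\ell$.

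**Proposition 3.4.** *Let $K$ be a bound on $\{x\}$. The size of $V_\varepsilon(x)$ and the expected cost of computing it are at most $(K/\varepsilon)^{O(r+1)}$. Its elements satisfy*
$$\|v\|\le2,\qquad\nabla c_i(x)^\top v\le4\varepsilon^{10}\quad\text{for }i\in\mathcal A_\varepsilon(x).\tag{3.5}$$
*If $\varepsilon\le1/(1000K^4)$ and $w_\varepsilon(x)\le r$, then for every $d\in C_\varepsilon(x)$ there is $v\in V_\varepsilon(x)$ with*
$$v^\top\nabla^2c_\pi(x)v\le d^\top\nabla^2c_\pi(x)d+\varepsilon/2\quad\text{for all }\pi\in\Pi_\varepsilon(x).\tag{3.6}$$

*Proof.* The conditional gradient method finds a valid $E$ in $(K/\varepsilon)^{O(1)}$ operations. The set $\mathcal P\cap2\mathbb B$ contains $(\varepsilon^{10}/K)\mathbb B$, so the ellipsoid method [9] solves each convex problem of Lemma 3.3 in $(K/\varepsilon)^{O(1)}$ operations. This proves the counts. From $\|J-\tilde J\|\le\varepsilon^{10}$ we get (3.5) and $C_\varepsilon(x)\subseteq\mathcal P$.

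For (3.6), we may assume $\Pi_\varepsilon(x)\ne\emptyset$. Let $v\in\mathcal P\cap2\mathbb B$ and $i\in E$. Take $\pi\in\Delta$ with $\pi_i\ge\varepsilon^3$ and $\|\tilde J\pi\|\le\|J\pi\|\le2\varepsilon^6$. Then $\pi_i\tilde a_i^\top v\ge-4\varepsilon^6-2\varepsilon^{10}$, so $|\tilde a_i^\top v|\le6\varepsilon^3$. By (3.1), $\operatorname{dist}(v,T)\le6K\varepsilon^2$. Consequently,
$$|v^\top\nabla^2c_\pi(x)v-v^\top H(\pi)v|\le24K^2\varepsilon^2\quad\text{for all }v\in\mathcal P\cap2\mathbb B,\ \pi\in\Delta.\tag{3.7}$$

Now let $\pi\in\Pi_\varepsilon(x)$. Its entries outside $E$ are below $\varepsilon^3$, so $\|J_E\pi_E\|\le2K^2\varepsilon^3$. By (3.1), $\|\pi-P_Z\pi\|\le3K^2\varepsilon^2$. The map $H$ has norm at most $K^2$, and $H(P_Z\pi)$ lies within distance $\varepsilon^2$ of $\mathcal L$. So $Q(\pi):=P_{\mathcal L}H(\pi)$ satisfies
$$\|H(\pi)-Q(\pi)\|_F\le4K^4\varepsilon^2,\qquad\|Q(\pi)\|_F\le K^2\le b.\tag{3.8}$$

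Since $5K^4\varepsilon^2\le\eta$, each $Q(\pi)$ has at most $\nu_\varepsilon$ eigenvalues below $-\eta$. As $w_\varepsilon(x)\le r$, Lemma 3.3 applies to $\mathcal Q:=Q(\Pi_\varepsilon(x))$. Using (3.7) and (3.8) for both $v$ and $d$, the total error is at most $4\eta+48K^2\varepsilon^2+20K^4\varepsilon^2\le\varepsilon/2$. □

## 4 Generating Strong Second-Order Points

We first explain why the method of [13] has to be changed.

**Example 4.1.** Minimize $x_2(x_1-x_2)$ subject to $x\ge0$. The points $(1/k,0)$ are local minimizers and solve the subproblems of [13] exactly. At their limit, the active gradients are linearly independent, but the critical direction $(0,1)$ has curvature $-2$. For that method, (2.4) therefore cannot be replaced by linear independence.

The negative curvature in this example is seen only by steps that do not shrink with $k$. Our algorithm accordingly repeats its tests at all earlier scales.

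As in [19], we obtain a $C^2$ penalty function by using a power above two:
$$\Phi_\rho(x):=f(x)+\frac\rho3\sum_{i=1}^\ell c_i(x)_+^3.$$
Let $\pi^\rho(x)$ be the probability vector proportional to $(1,\rho c_1(x)_+^2,\dots,\rho c_\ell(x)_+^2)$. It is reduced. For $\pi=\pi^\rho(x)$ we have
$$c_\pi(x)\ge\pi_0\Phi_\rho(x),\qquad\nabla c_\pi(x)=\pi_0\nabla\Phi_\rho(x).\tag{4.1}$$
We use two routines. In both, $\alpha$ is the largest acceptable number in $\{1,1/2,1/4,\dots\}$.

*Descent with tolerance $\delta$.* If $\|\nabla\Phi_\rho(x)\|>\delta$, let $u$ be the normalized negative gradient. Otherwise, if $\nabla^2\Phi_\rho(x)$ has an eigenvalue below $-\delta$, let $u$ be a corresponding unit eigenvector with $\nabla\Phi_\rho(x)^\top u\le0$. Move to $x+\alpha u$, requiring a decrease of at least $\alpha^2\delta/4$. Repeat until
$$\|\nabla\Phi_\rho(x)\|\le\delta,\qquad\nabla^2\Phi_\rho(x)\succeq-\delta I.\tag{4.2}$$

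*Probe from $x$ along $v$ at scale $\varepsilon$.* Put $z:=x+\varepsilon^8v$. The probe computes $y\in z+\varepsilon^9\mathbb B$ with
$$\nabla\Phi_\rho(y)^\top(y-z)+\varepsilon^9\|\nabla\Phi_\rho(y)\|\le\varepsilon^{18}.\tag{4.3}$$
It starts at $y=z$. While (4.3) fails, it sets $y':=z-\varepsilon^9\nabla\Phi_\rho(y)/\|\nabla\Phi_\rho(y)\|$ and moves to $y+\alpha(y'-y)$, requiring a decrease of at least $\alpha\varepsilon^{18}/2$. This is the conditional gradient method, and it stops because $\nabla\Phi_\rho$ is Lipschitz on the ball. The probe *succeeds* if $\Phi_\rho(y)\le\Phi_\rho(x)-\varepsilon^{18}$.

**Algorithm 1**

Choose $x^0\in\mathbb R^n$ and an integer $r\ge0$. For $k=1,2,\dots$, put $\varepsilon_k:=2^{-k}$, $\rho_k:=\varepsilon_k^{-67}$, $\delta_k:=\varepsilon_k^{68}$, and perform the following steps with $\rho=\rho_k$.

**Step 1:** Let $x$ be whichever of $x^0$ and $x^{k-1}$ has the smaller value of $\Phi_\rho$.

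**Step 2:** Update $x$ by descent with tolerance $\delta_k$.

**Step 3:** For each $\varepsilon\in\{\varepsilon_1,\dots,\varepsilon_k\}$ and each $v\in V_\varepsilon(x)$, probe from $x$ along $v$ at scale $\varepsilon$. As soon as a probe succeeds, replace $x$ by its output and return to Step 2.

**Step 4:** Set $x^k:=x$.

If the level sets of $\Phi_1$ are bounded, each iteration ends almost surely. Indeed, for fixed $k$, uniform continuity of the derivatives bounds the decrease in every descent step away from zero, and each successful probe gains at least $\varepsilon_k^{18}$.

We first bound the weight of the objective in $\pi^\rho$. We then show that unsuccessful probes supply the multipliers required in Definition 3.1.

**Lemma 4.2.** *Let $K$ be a bound on $y+\frac12\mathbb B$, and let $\pi=\pi^\rho(y)$. If $\operatorname{dist}(y,\Omega)\le K\sigma(y)$, $\sigma(y)\le1/(2K^4)$ and $\|\nabla c_\pi(y)\|\le1/(4K^2)$, then $\pi_0\ge1/(4K^3)$.*

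*Proof.* Let $\sigma:=\sigma(y)$. If $\sigma=0$, then $\pi_0=1$. Otherwise put $\psi:=c_\pi-\pi_0f$. A most violated constraint has the largest weight among the constraints, so $\psi(y)\ge(1-\pi_0)\sigma/K$. Since $\psi\le0$ at a nearest feasible point, Taylor's formula gives
$$(1-\pi_0)\sigma/K\le\big(\|\nabla c_\pi(y)\|+K\pi_0\big)K\sigma+K^3\sigma^2/2.$$
Hence $1-\pi_0\le1/2+K^3\pi_0$, which proves the claim. □

**Proposition 4.3.** *Let $K$ be a bound on $x+\mathbb B$. Suppose that $\varepsilon\le1/(1000K^4)$, $\sigma(x)\le\varepsilon^{18}$ and $w_\varepsilon(x)\le r$, and that no probe at scale $\varepsilon$ along $V_\varepsilon(x)$ succeeds. Let $\omega$ be the maximum of $\|\nabla^2c_i(y)-\nabla^2c_i(x)\|$ over all $i$ and all $y\in x+3\varepsilon^8\mathbb B$. Then for every $d\in C_\varepsilon(x)$ there is a reduced $\pi\in\Pi_\varepsilon(x)$ with*
$$d^\top\nabla^2c_\pi(x)d\ge-4\omega-3\varepsilon/4.$$
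*If $\operatorname{dist}(y,\Omega)\le K\sigma(y)$ on $x+3\varepsilon^8\mathbb B$, this $\pi$ can be chosen with $\pi_0\ge1/(4K^3)$.*

*Proof.* Choose $v$ as in (3.6). Let $z$ and $y$ be the center and the output of its probe, and put $\pi:=\pi^\rho(y)$. We have $\|y-x\|\le3\varepsilon^8$. For $i\notin\mathcal A_\varepsilon(x)$, it follows that $c_i(y)<-\varepsilon+3K\varepsilon^8<0$. Thus $\pi\in\Delta$.

Since the probe fails, (4.1) gives
$$c_\pi(y)\ge\pi_0f(x)-\varepsilon^{18}\ge c_\pi(x)-2\varepsilon^{18}.$$
Taylor's formula at $y$, together with (4.1) and (4.3), gives
$$c_\pi(z)\ge c_\pi(y)+\varepsilon^9\|\nabla c_\pi(y)\|-\varepsilon^{18}-K\varepsilon^{18}/2.$$
Taylor's formula at $x$, together with (3.5), gives
$$c_\pi(z)\le c_\pi(x)+4\varepsilon^{18}+\tfrac12\varepsilon^{16}\big(v^\top\nabla^2c_\pi(x)v+4\omega\big).$$
Combining the three inequalities, we obtain
$$2\varepsilon^{-7}\|\nabla c_\pi(y)\|\le v^\top\nabla^2c_\pi(x)v+4\omega+15K\varepsilon^2.\tag{4.4}$$

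As $\omega\le2K$, the right-hand side is at most $14K$. Hence $\|\nabla c_\pi(y)\|\le7K\varepsilon^7$ and $\|\nabla c_\pi(x)\|\le10K\varepsilon^7\le\varepsilon^6$, so $\pi\in\Pi_\varepsilon(x)$. The left-hand side of (4.4) is nonnegative and $15K\varepsilon^2\le\varepsilon/4$, so (3.6) yields the curvature bound. The last assertion follows from Lemma 4.2, because $\sigma(y)\le\varepsilon^{18}+3K\varepsilon^8\le1/(2K^4)$. □

To compare with [13], recall that $\bar x$ satisfies *$C_2$-SAKKT2* if there are $x^k\to\bar x$, $\lambda^k$, $\mu^k\ge0$ and $\tau_k\to0$ with the following properties. The vectors $\nabla_xL(x^k,\lambda^k,\mu^k)$, $h(x^k)$, $g(x^k)_+$ and $\min\{\mu^k,-g(x^k)\}$ tend to zero. Moreover, $d^\top\nabla^2_{xx}L(x^k,\lambda^k,\mu^k)d\ge-\tau_k\|d\|^2$ whenever
$$\nabla f(x^k)^\top d=0,\qquad\nabla h(x^k)^\top d=0,\qquad\nabla g_j(x^k)^\top d\le0\quad\text{for }j\in A(\bar x).\tag{4.5}$$

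By the *extended MFCQ* we mean that $\nabla h(\bar x)$ has rank $m$ and that some $d$ with $\nabla h(\bar x)^\top d=0$ satisfies $\nabla g_j(\bar x)^\top d<0$ whenever $g_j(\bar x)\ge0$. This agrees with the definition in [13] when $g(\bar x)\le0$, which is ensured there by the assumed subproblem solver.

**Theorem 4.4.** *Let $\bar x$ be an accumulation point of an infinite sequence generated by Algorithm 1, for any outcome of the random draws.*

*a) The point $\bar x$ is stationary for $\sum_{i\ge1}(c_i)_+^3$. It is feasible if $x^0\in\Omega$ or if the extended MFCQ holds at $\bar x$.*

*b) If $\bar x\in\Omega$, it satisfies $C_2$-SAKKT2. If a local error bound also holds, then $\Lambda(\bar x)\ne\emptyset$.*

*c) If $\bar x\in\Omega$ and $w(\bar x)\le r$, then (2.1) holds. If a local error bound also holds, then (2.2) holds.*

*d) If $\bar x\in\Omega$ satisfies RCRCQ and $r\ge1+\min\{\nu,q\}$, then (2.3) holds.*

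*Proof.* We consider only indices $k$ of a subsequence converging to $\bar x$.

a) Dividing the gradient bound in (4.2) by $\rho_k$ and passing to the limit gives $\sum_{i\ge1}c_i(\bar x)_+^2\nabla c_i(\bar x)=0$. Under the extended MFCQ, multiplication by its direction $d$ shows that $g(\bar x)\le0$. The rank condition then gives $h(\bar x)=0$. If $x^0\in\Omega$, then $\Phi_{\rho_k}(x^k)\le f(x^0)$. Therefore
$$\sigma(x^k)^3\le3\big(f(x^0)-f(x^k)\big)/\rho_k,\tag{4.6}$$
and the right-hand side tends to zero.

b) Put $\lambda_i^k:=\rho_k|h_i(x^k)|h_i(x^k)$ and $\mu_j^k:=\rho_kg_j(x^k)_+^2$. The first-order requirements follow from (4.2) and feasibility of $\bar x$.

Let $K$ be a bound on $\bar x+2\mathbb B$, and let $d$ be a unit vector satisfying (4.5). For $i\ge1$, write $s_i:=c_i(x^k)_+$ and $t_i:=\nabla c_i(x^k)^\top d$. For large $k$, $s_i>0$ implies $t_i\le0$. Thus
$$\sum_i\rho_ks_i^2|t_i|=-\nabla\Phi_{\rho_k}(x^k)^\top d\le\delta_k,$$
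and so $\rho_ks_it_i^2\le K^{3/2}\sqrt{\rho_k\delta_k}=K^{3/2}\sqrt{\varepsilon_k}$. It follows that
$$d^\top\nabla^2_{xx}L(x^k,\lambda^k,\mu^k)d=d^\top\nabla^2\Phi_{\rho_k}(x^k)d-2\rho_k\sum_is_it_i^2\ge-\delta_k-2K^{5/2}\sqrt{\varepsilon_k}.$$
This proves $C_2$-SAKKT2.

Under a local error bound, enlarge $K$ so that it is also an error bound constant. Lemma 4.2 applies to $x^k$ for large $k$. Any accumulation point of $\pi^{\rho_k}(x^k)$ then lies in $\Pi_0(\bar x)$ and has $\pi_0>0$.

c) Keep $K$ as in b), and let $d\in C(\bar x)\cap\mathbb B$. Fix a sufficiently small $\varepsilon=\varepsilon_j$. For all large $k\ge j$, continuity and Lemma 3.2 a) give
$$\mathcal A_\varepsilon(x^k)=\mathcal A_0(\bar x),\qquad d\in C_\varepsilon(x^k),\qquad\sigma(x^k)\le\varepsilon^{18},\qquad w_\varepsilon(x^k)\le r.$$
All probes in the last pass through Step 3 failed, so Proposition 4.3 applies at $x^k$. Letting $k\to\infty$ along a subsequence, we obtain a reduced probability vector $\pi^j$, supported on $\mathcal A_0(\bar x)$, with
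$$\|\nabla c_{\pi^j}(\bar x)\|\le\varepsilon_j^6,\qquad d^\top\nabla^2c_{\pi^j}(\bar x)d\ge-4\omega_j-\varepsilon_j.$$
Here $\omega_j\to0$, because the Hessians are uniformly continuous on $\bar x+2\mathbb B$. Any accumulation point of $\{\pi^j\}$ is a reduced element of $\Pi_0(\bar x)$ with nonnegative curvature along $d$. This proves (2.1). Under a local error bound, $\pi^j_0\ge1/(4K^3)$ for all large $j$, which gives (2.2).

d) RCRCQ implies a local error bound, so $\Lambda(\bar x)\ne\emptyset$ by b). By Proposition 2.2 b), $w(\bar x)\le r$ and the form does not depend on the multiplier. Hence (2.2) holds and implies (2.3). □

Under the hypotheses of [13, Theorem 4.2 b)], parts a)–c) and Proposition 2.2 c) give (2.3) already for $r=0$. For $r=m+p+1$, the condition $w(\bar x)\le r$ holds at every feasible point. The proof of d) then gives (2.3) at every feasible accumulation point satisfying RCRCQ. More generally, (2.3) follows whenever $w(\bar x)\le r$, a local error bound holds, and the form on $C(\bar x)$ does not depend on the Lagrange multiplier. This covers the invariance conditions of [3] in the presence of an error bound.

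For the operation count we need uniform bounds on the data.

**Assumption 4.1.** The point $x^0$ is feasible. There is a number $K$ such that, on every unit ball centered in $\{x\mid\Phi_1(x)\le f(x^0)\}$, the number $K$ is a bound, $|c_i|\le K$, and $\nabla^2c_i$ is $K$-Lipschitz for $i=0,\dots,\ell$.

**Theorem 4.5.** *Let Assumption 4.1 hold, and let $\varepsilon=\varepsilon_k\le1/(1000K^4)$.*

*a) Algorithm 1 computes $x^1,\dots,x^k$ in an expected number of $(K/\varepsilon)^{O(r+1)}$ operations. The constant in the exponent is absolute.*

*b) The point $x^k$ satisfies Definition 3.1 (i). If $w_\varepsilon(x^k)\le r$, it is an $\varepsilon$-point. If, in addition, $\operatorname{dist}(y,\Omega)\le K\sigma(y)$ on $x^k+3\varepsilon^8\mathbb B$, the multipliers in (ii) can be chosen with $\pi_0\ge1/(4K^3)$.*

*Proof.* a) Consider iteration $j\le k$. Every current point satisfies
$$-K\le\Phi_1(x)\le\Phi_{\rho_j}(x)\le f(x^0)\le K.$$
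All trial points lie within distance one of a current point. On these balls, $M:=10\rho_jK^4$ bounds the gradient and the Hessian of $\Phi_{\rho_j}$, as well as the Lipschitz constant of that Hessian.

By Taylor's formula, every $\alpha\le\delta_j/M$ is acceptable in a descent step. Each such step therefore gains at least $\delta_j^3/(16M^2)$. Each successful probe gains at least $\varepsilon_j^{18}$. Hence the numbers of descent steps and of passes through Step 3 are at most $(K/\varepsilon)^{O(1)}$.

In a probe at scale $\varepsilon_i$, every $\alpha\le1/(4M)$ is acceptable, so each step gains at least $\varepsilon_i^{18}/(16M)$. Since $\Phi_{\rho_j}$ varies by at most $2M\varepsilon_i^9$ on the ball, the probe takes at most $32M^2\varepsilon_i^{-9}$ steps. Proposition 3.4 bounds the size and the expected cost of each list. Multiplying these bounds and summing over $i\le j\le k=\log_2(1/\varepsilon)$ proves a).

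b) By (4.6), $\sigma(x^k)^3\le6K\varepsilon^{67}\le\varepsilon^{66}$. With the multipliers from the proof of Theorem 4.4 b), this gives (i). The other assertions follow from Proposition 4.3, since $4\omega\le12K\varepsilon^8\le\varepsilon/4$. □

The algorithm does not need to know $K$. Parts b) and c) of Lemma 3.2 give conditions that ensure $w_\varepsilon(x^k)\le r$. The first allows arbitrarily many nonlinear constraints if few are degenerate. The second allows arbitrarily many degenerate linear constraints if there are few nonlinear constraints and few directions of nonconvexity.

## 5 On the Size of the Exponent

We finally show that the linear growth of the exponent cannot be avoided under the exponential time hypothesis (ETH). We use the following result from [11]: under ETH, for no computable $\phi$ can one decide in time $\phi(k)N^{o(k)}$ whether a graph on $N$ vertices has a clique of size $k$. For linear constraints, related hardness results for local minimizers and copositivity are given in [1, 5].

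The lower bound concerns deterministic algorithms in the bit model, whereas Theorem 4.5 counts real operations of a randomized method. We do not carry out a rounding analysis. The reduction is deterministic, so it also applies to randomized algorithms if the clique bound is assumed for them.

**Theorem 5.1.** *Assume ETH. Consider rational problems (NLP) with a linear objective and quadratic inequalities that satisfy Assumption 4.1 and satisfy MFCQ on $\Omega$. Let $r$ and a power of two $\varepsilon\le1/(1000K^4)$ be given, with $w_\varepsilon(x)\le r$ whenever $\sigma(x)\le\varepsilon$. For no computable $\phi$ is there an algorithm that finds an $\varepsilon$-point of each such problem in time $\phi(r)(\text{input length}/\varepsilon)^{o(r)}$.*

*Proof.* Let $G$ be the adjacency matrix of a simple graph on $\{1,\dots,N\}$, and let $2\le k\le N$. Put $\alpha_u:=u/N$, $\beta:=\binom k2$ and $\gamma:=10^{-4}N^{-9}$. In the variables $z=(y^1,\dots,y^k,a_1,\dots,a_k,b)$, with $y^i\in\mathbb R^N$, consider the $3k+1$ quadratic forms
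$$\|y^i\|^2-b^2,\qquad\sum_u\alpha_u(y^i_u)^2-a_ib,\qquad\sum_u\alpha_u^2(y^i_u)^2-a_i^2,\qquad\sum_{i<j}(y^i)^\top Gy^j-\beta b^2.\tag{5.1}$$
A clique $\{u_1,\dots,u_k\}$ gives a nonzero common zero: take $b=1$, $a_i=\alpha_{u_i}$, and let $y^i$ be the $u_i$-th coordinate vector.

*A gap.* Suppose that there is no $k$-clique, but that all forms have absolute value at most $2\gamma$ at a unit vector $z$. Then $\|y^i\|^2\le b^2+2\gamma$ and $a_i^2\le b^2+4\gamma$, so $b^2\ge1/(6k)$. Rescale to $b=1$. The forms are now at most $\eta:=12k\gamma$ in absolute value, and $|a_i|,\|y^i\|\le2$. Combining the first three forms gives
$$\sum_u(\alpha_u-a_i)^2(y^i_u)^2\le9\eta.$$

Let $\alpha_{u_i}$ be nearest to $a_i$. Every other $\alpha_u$ is at distance at least $1/(2N)$ from $a_i$. So the entries of $y^i$ other than $u_i$ have joint norm at most $6N\sqrt\eta$. Consequently,
$$(y^i)^\top Gy^j\le(1+\eta)G_{u_iu_j}+24N^2\sqrt\eta.$$
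Some $G_{u_iu_j}$ with $i<j$ is zero. The last form in (5.1) therefore gives
$$1\le\beta\eta+24\beta N^2\sqrt\eta\le13N^4\sqrt\eta<1,$$
a contradiction.

Let $\psi_1,\dots,\psi_{6k+2}$ be the forms $\pm e(z)-\gamma\|z\|^2$, where $e$ runs through (5.1). Their matrices have norm at most $N^2$. If there is a $k$-clique, some unit vector $z^*$ has $\psi_j(z^*)=-\gamma$ for all $j$. Otherwise $\max_j\psi_j(z)\ge\gamma\|z\|^2$ for all $z$.

*The instance.* Consider
$$\text{Minimize }\tau\quad\text{subject to}\quad\psi_j(z)-\tau\le0\ \ (j=1,\dots,6k+2),\qquad\|z\|^2-1\le0,$$
with $x^0=(0,0)$. The direction $(-z,t)$ with large $t$ verifies MFCQ. If $\Phi_1(z,\tau)\le0$, then $\tau\le0$ and
$$3|\tau|\ge(|\tau|-\|z\|^2)_+^3+(\|z\|^2-1)_+^3\ge(|\tau|-1)_+^3/4.$$
Hence $|\tau|<5$ and $\|z\|<2$. So Assumption 4.1 holds with $K=O(N^2)$, and Lemma 3.2 b) allows $r=12k+8$. Let $\varepsilon$ be the largest power of two not exceeding $\min\{\gamma/4,1/(1000K^4)\}$. Then $1/\varepsilon=N^{O(1)}$.

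*Reading off the answer.* Let $(z,\tau)$ be an $\varepsilon$-point, and put $\delta:=\varepsilon^{22}$. We claim that the graph has a $k$-clique if and only if $\gamma\|z\|^2>4\delta$.

Suppose that there is no $k$-clique. Let $\mu_j$ be the multipliers from (i) for the first $6k+2$ constraints. The $\tau$-derivative of $L$ gives $\sum_j\mu_j\ge1/2$. Multiplying the $z$-derivative by $z$, and using $\|z\|\le2$, gives $\sum_j\mu_j\psi_j(z)\le\delta$. Whenever $\mu_j>0$, we have $\psi_j(z)\ge\tau-\delta\ge\gamma\|z\|^2-2\delta$. Thus $\gamma\|z\|^2\le4\delta$.

Now suppose that there is a $k$-clique and that $\gamma\|z\|^2\le4\delta$. The ball constraint is not in $\mathcal A_\varepsilon(z,\tau)$, and
$$|\nabla\psi_j(z)^\top z^*|\le4N^2\varepsilon^{11}/\sqrt\gamma\le\varepsilon^{10}.$$
Hence $d:=(z^*,0)\in C_\varepsilon(z,\tau)$. For every $\pi\in\Pi_\varepsilon(z,\tau)$, the $\tau$-derivative gives $|2\pi_0-1|\le\varepsilon^6$. Therefore
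$$d^\top\nabla^2c_\pi(z,\tau)\,d=-2\gamma(1-\pi_0)\le-\gamma/2<-\varepsilon,$$
contrary to (ii). This proves the claim.

An algorithm as in the statement would thus decide the clique problem in time $\tilde\phi(k)N^{o(k)}$ for a computable $\tilde\phi$, which contradicts ETH. □
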